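\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nn}[1]{[\![#1]\!]}
\begin{document}

\title{Finite-Sample Gaussian Approximation of the Resolution Probability of Unconditional Maximum Likelihood DoA Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The resolution probability of unconditional maximum likelihood (UML) direction of arrival (DoA) estimation is determined by differences between values of a random cost function. Mestre and Vallet proved that a fixed number of these values is asymptotically Gaussian, under nondegeneracy conditions and with $K/N$ away from one, where $K$ and $N$ count the sources and the snapshots. For Gaussian snapshots, this paper proves a finite-sample version that covers $L$ values and all their pairwise differences. No nondegeneracy condition is needed, and the number of antennas is any integer larger than $K$. When $K/N$ stays away from $0$, $1$ and $\infty$, the error is $O((\log^5(LN)/N)^{1/4})$. The constant is absolute if $K<N$, and depends only on the condition number of the observation covariance if $K>N$. The general bound also allows $K/N$ to approach $0$ or $1$. A second theorem covers a window around $K=N$, for those values and differences whose variances are large enough. Two examples show that the approximation can fail for one source, and for neighboring subspaces when $K=N$.
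\end{abstract}

\begin{IEEEkeywords}
Unconditional Maximum Likelihood, DoA Estimation, Random Matrix Theory, High-Dimensional Central Limit Theorem.
\end{IEEEkeywords}

\section{Introduction}

Maximum likelihood (ML) methods are used for direction finding when sources are close, correlated or weak. The conditional (CML) method treats the source waveforms as unknown parameters, and the unconditional (UML) method models them as Gaussian. Their small-error performance is classical \cite{SN}. In the threshold region, however, the error is dominated by outliers, which occur when a spurious local minimum of the cost falls below the minimum associated with the true directions. Following Athley \cite{Ath}, this effect is measured by the resolution probability, that is, the probability that the cost at the true directions is smaller than at each of a list of competing points.

Mestre and Vallet \cite[Theorem 2]{MV} proved a central limit theorem (CLT) for both costs at $L$ points, with closed-form covariance, and used it to approximate this probability. The same program was later carried out for MUSIC and g-MUSIC \cite{SMP}. The theorem in \cite{MV} requires that $L$ be fixed, that the number of antennas $M$ be proportional to $N$, and that the observation covariance be well conditioned. It also requires that $K/N$ stay away from one and that two $L\times L$ Gram matrices be uniformly invertible. The last condition forces $K$ to be proportional to $N$, and it excludes competitors that differ from the true point in only a few directions. The case $K=N$ was left open in \cite{MV}, and the validity of the approximation for a growing number of local minima was conjectured there for well-behaved arrays.

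The CML cost is an average of independent quadratic forms, so a growing $L$ can be handled by high-dimensional CLTs for sums \cite{CCKK,CCKK2}. We therefore study the UML cost, which contains a log-determinant. The CLT for linear spectral statistics \cite{BS} has been extended to several dependent matrices \cite{LLY,DP}, unbounded spectra \cite{LHBS} and sums of separable models \cite{HP}. These are limit theorems for a fixed number of statistics. For a single Gaussian determinant, exact laws and precise normal approximations are available up to the square case \cite{Good,DHR,Zhao}. None of these results controls many differences of log-determinants on the scale of their own standard deviations, which may be arbitrarily small.

This paper provides that control for Gaussian snapshots. Theorem \ref{th:main} replaces the UML limit theorem of \cite{MV} by an explicit bound, valid for all $K\neq N$ and arbitrary points. Its constant depends only on the condition number of the covariance, and is absolute when $K<N$. When $K/N$ stays away from $0$, $1$ and $\infty$, it establishes the conjectured approximation provided that $\log L=o(N^{1/5})$. We do not bound the number of local minima of any particular array with many sources. Theorem \ref{th:crit} gives a joint Gaussian approximation in a window around $K=N$, under a lower bound on the variances involved. Proposition \ref{pr:fail} shows that restrictions of both kinds are needed.

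The proof uses the method of characteristics for random resolvents \cite{SW,CES}. As in \cite{BCH}, Gaussianity is obtained by showing that a quadratic variation is nearly deterministic. The additional work here consists in doing so in a norm that gives relative errors for differences, and in allowing for cancellation between the two terms of the UML cost.

Section \ref{sec:model} presents the model and the results. Sections \ref{sec:p1} and \ref{sec:p2} prove the two theorems, and Section \ref{sec:conc} concludes. The technical proofs are in the appendices.

\section{The UML Method and Main Results}\label{sec:model}

\subsection{The UML cost function}

We make two assumptions.

$\mathbf{(As1)}$ The snapshots are the columns of $R^{1/2}X$, where $R$ is an $M\times M$ positive definite matrix and $X$ is $M\times N$ with independent $\mathcal{CN}(0,1)$ entries.

$\mathbf{(As2)}$ We have $1\le K<M$ and $L\ge2$. The points $\theta_1,\dots,\theta_L$ are deterministic, and the $M\times K$ steering matrices $\mathbf A(\theta_i)$ have full column rank.

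Let $P_i$ be the orthogonal projection onto the range of $\mathbf A(\theta_i)$. Put $\hat R=R^{1/2}XX^HR^{1/2}/N$ and $n=M-\min(K,N)$. The UML cost, in the form used in \cite{MV}, is
\[
M\hat\eta_i=n\log\frac{\tr[(I-P_i)\hat R]}{n}+\log\pdet(P_i\hat RP_i),
\]
where $\pdet$ is the product of the positive eigenvalues. Define
\[
B_i=R^{1/2}P_iR^{1/2},\qquad \sigma_i^2=\tr(R-B_i)/n,\qquad S_i=(R-B_i)/\sigma_i^2 .
\]
Let $\gamma_{i1},\dots,\gamma_{iK}$ be the positive eigenvalues of $B_i$, and let $\Pi_i$ be the orthogonal projection onto its range. If $K\le N$, set $Q_i=\Pi_i$. If $K>N$, set $Q_i=B_i(B_i+\phi_iI)^{-1}$, where $\phi_i>0$ is determined by $\tr Q_i=N$. The deterministic equivalent found in \cite{MV} is
\[
M\bar\eta_i=n\log\sigma_i^2+
\begin{cases}
\sum_k\log\gamma_{ik}+(N-K)\log\frac{N}{N-K}-K,&K\le N,\\
\sum_k\log(\gamma_{ik}+\phi_i)-(K-N)\log\phi_i-N,&K>N.
\end{cases}
\]
We extend it to $K=N$ by reading the middle term as zero. With $\Psi(x)=-x-\log(1-x)$, the covariance in \cite[Theorem 2]{MV} is, for $K\ne N$,
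\begin{equation}\label{eq:Gamma}
\Gamma_{ij}=\tr(a_ia_j)+\Psi(w_{ij}),\qquad
a_i=\frac{Q_i+S_i}{\sqrt N},\quad q_i=\frac{Q_i}{\sqrt N},\quad w_{ij}=\tr(q_iq_j).
\end{equation}

\subsection{Gaussian approximation for $K\ne N$}

A \emph{contrast} is a map of the form $c(x)=\pm x_i$ or $c(x)=x_i-x_j$. We also apply contrasts to families of matrices. For a set $\mathcal C$ of contrasts and random vectors $U,G\in\mathbb R^L$, let
\[
d_{\mathcal C}(U,G)=\sup_{(y_c)}\big|\PP[c(U)\le y_c\ \forall c\in\mathcal C]-\PP[c(G)\le y_c\ \forall c\in\mathcal C]\big| .
\]
We write $d$ when $\mathcal C$ contains all contrasts. Strict inequalities and infinite $y_c$ are covered by taking limits. If $\theta_1$ is the true point, the resolution probability and its Gaussian approximation are
\[
P_{res}=\PP[\hat\eta_i>\hat\eta_1\ \forall i\ge2],\qquad
P_G=\PP[M\bar\eta_i+G_i>M\bar\eta_1+G_1\ \forall i\ge2],
\]
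where $G\sim\mathcal N(0,\Gamma)$. Let $\chi=1$ if $K\le N$, and let $\chi$ be the condition number of $R$ if $K>N$. Finally, put
\[
p=\frac{\min(K,N)}{\max(K,N)},\quad \kappa=1-p,\quad m=Np\kappa,\quad
\lambda=\log\frac e\kappa,\quad \Lambda=\lambda+\log(L(m+2)).
\]

\begin{theorem}\label{th:main}
Assume $\mathbf{(As1)}$--$\mathbf{(As2)}$ and $K\ne N$. There is a constant $C_\chi$, depending only on $\chi$, such that
\[
|P_{res}-P_G|\le d\big(M(\hat\eta-\bar\eta),G\big)\le C_\chi\left(\frac{\lambda^2\Lambda^5}{m}\right)^{1/4}.
\]
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:p1}.\end{IEEEproof}

Under the assumptions of \cite{MV}, $m$ is of order $N$, while $L$, $\chi$, $\lambda$, $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are bounded. Their UML theorem then follows by taking subsequences along which $\Gamma$ converges. In Theorem \ref{th:main}, by contrast, $\Gamma$ may be singular and the points may be arbitrarily close. For $K<N$ the bound is uniform over all arrays, source correlations and signal to noise ratios.

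The ratio $K/N$ may also degenerate. If $L$ is polynomial in $N$, $K=O(N)$ and $\chi$ is bounded, the error vanishes as soon as $\min(K,|K-N|)/\log^7N\to\infty$. If $L$ is fixed and $K\le N/2$, it suffices that $K\to\infty$, however slowly.

\subsection{The critical regime}

At $K=N$ the diagonal of (\ref{eq:Gamma}) is infinite. We replace $\Gamma$ by
\[
\Gamma^*_{ij}=\frac1N\tr[(\Pi_i+S_i)(\Pi_j+S_j)]+\Psi\left(\frac{\tr(\Pi_i\Pi_j)}{K+1}\right).
\]

\begin{theorem}\label{th:crit}
Assume $\mathbf{(As1)}$--$\mathbf{(As2)}$, $N\ge3$, $L\le N$ and $|K-N|\le\log^9N$. Let $G^*\sim\mathcal N(0,\Gamma^*)$. Let $\mathcal C$ be a set of contrasts such that $c(G^*)$ has standard deviation at least $\varsigma_*>0$ for each $c\in\mathcal C$. Then
\[
d_{\mathcal C}\big(M(\hat\eta-\bar\eta),G^*\big)\le C_\chi\left(\frac1{\sqrt{\log N}}+\frac{\log^{3/2}(L\log N)}{\varsigma_*}\right).
\]
\end{theorem}
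\begin{IEEEproof}See Section \ref{sec:p2}.\end{IEEEproof}

The second term of $\Gamma^*$ gives
\[
\operatorname{var}G_i^*\ge\log K-1,\qquad
\operatorname{var}(G_i^*-G_j^*)\ge2\log\big(1+\tfrac12\|\Pi_i-\Pi_j\|_F^2\big)-2 .
\]
Thus, at $K=N$, any fixed number of cost values is asymptotically jointly Gaussian, with no further condition on $R$ or on the points. For fixed $L$, the resolution probability is also approximated if, for instance, $\|\Pi_i-\Pi_1\|_F\ge N^{\alpha}$ for all $i\ge2$ and some fixed $\alpha>0$.

\subsection{Limits of the approximation}

\begin{proposition}\label{pr:fail}
(a) Let $K=1$, $M=N$ and $\mathbf A(\theta)=M^{-1/2}(e^{\mathrm jk\theta})_{k=0}^{M-1}$, where $|\theta|\le\pi-\varepsilon$ for a fixed $\varepsilon\in(0,1)$. Let $R=I+\beta\mathbf A(0)\mathbf A(0)^H$ with $\beta=N^{-1/2}\log^{1/3}N$. Take $\theta_1=0$, and take as competitors all the other local minima of $\bar\eta$. Then $P_G\to1$, whereas $P_{res}\to0$.

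(b) Let $K=N<M$ and $R=I$. Let $P_1$ and $P_2$ project onto the spans of two $K$-element subsets of an orthonormal basis that share $K-1$ elements. Then $M(\hat\eta_1-\hat\eta_2)$ converges in law to the standard logistic distribution as $N\to\infty$.
\end{proposition}
\begin{IEEEproof}See Appendix \ref{app:fail}.\end{IEEEproof}

Both examples lie outside the nondegeneracy assumption of \cite{MV}. Part (a) shows that regularity of the array alone does not imply the conjectured approximation. Part (b) shows that the dependence on $\varsigma_*$ cannot be dropped from Theorem \ref{th:crit}. Non-Gaussian ratios of square determinants also appear in \cite{Via}.

\section{Proof of Theorem \ref{th:main}}\label{sec:p1}

From now on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\chi$. We write $\varsigma(c)$ for the standard deviation of $c(G)$.

Nazarov's inequality \cite{Naz} states that a centered Gaussian vector $G'\in\mathbb R^k$ with unit variances satisfies
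\[
\PP[G'\le y+\beta]-\PP[G'\le y]\le\beta(\sqrt{2\log k}+2)
\]
for all $y\in\mathbb R^k$ and $\beta>0$. Consequently, if $|c(U'-U)|\le\beta\varsigma(c)$ for all $c\in\mathcal C$ outside an event of probability $\alpha$, then
\begin{equation}\label{eq:pert}
d_{\mathcal C}(U',G)\lesssim d_{\mathcal C}(U,G)+\alpha+\beta\sqrt{\log L}.
\end{equation}

Put $\Xi=XX^H/N-I$ and
\begin{equation}\label{eq:F}
F(Q)=\tr Q+\log\det\begin{pmatrix}I-Q&QX/\sqrt N\\-X^H/\sqrt N&(1-\tr Q/N)I\end{pmatrix}.
\end{equation}
Take Schur complements. For $K\le N$ and $Q=Q_i$, the determinant equals $(1-K/N)^{N-K}\pdet(\Pi_iXX^H\Pi_i/N)$. For $K>N$ it equals $\phi_i^{K-N}\det(X^HB_iX/N)/\prod_k(\gamma_{ik}+\phi_i)$. In both cases we obtain the exact identity
\begin{equation}\label{eq:exact}
M(\hat\eta_i-\bar\eta_i)=F(Q_i)+n\log(1+\xi_i),\qquad \xi_i=\tr(S_i\Xi)/n .
\end{equation}
The following result treats its linearization in $\xi_i$.

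\begin{theorem}\label{th:lin}
Let $K\ne N$, let $Q_i$ be as above, and let $S_i$ be arbitrary Hermitian matrices. Put $\zeta_i=F(Q_i)+\tr(S_i\Xi)$, and let $G\sim\mathcal N(0,\Gamma)$ with $\Gamma$ as in (\ref{eq:Gamma}). Then $d(\zeta,G)\lesssim(\lambda^2\Lambda^5/m)^{1/4}$. Moreover, every contrast satisfies $\|c(a)\|_F+\sqrt p\,\|c(q)\|_F\lesssim\varsigma(c)$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:lin}.\end{IEEEproof}

We may assume that $\Lambda/m$ is small, since Theorem \ref{th:main} is otherwise trivial. For Hermitian $A$ and $1\le x\le N$, Bernstein's inequality gives $|\tr(A\Xi)|\lesssim\sqrt{x/N}\|A\|_F$ with probability at least $1-2e^{-x}$. Apply this to every $c(S)$, with $x=10\Lambda$. Since $\|S_i\|_F\le\tr S_i=n$, we have $|\xi_i|\lesssim\sqrt{x/N}$, and hence $|\xi_i|\le1/2$. In that range the derivative of $\log(1+\xi)-\xi$ is at most $2|\xi|$ in modulus. Therefore
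\begin{equation}\label{eq:log}
\big|c\big(n\log(1+\xi)-n\xi\big)\big|\le2\max_i|\xi_i|\,|c(n\xi)|\lesssim\frac xN\|c(S)\|_F .
\end{equation}
By Theorem \ref{th:lin}, $\|c(S)\|_F=\sqrt N\|c(a)-c(q)\|_F\lesssim\sqrt{N/p}\,\varsigma(c)$. So (\ref{eq:pert}) applies with $\beta\lesssim\Lambda/\sqrt m$ and $\alpha\lesssim1/m$. Since $\Lambda^{3/2}/\sqrt m\le(\Lambda^5/m)^{1/4}$, the bound on $d$ follows. The event defining $P_{res}$ is described by contrasts, which gives the remaining inequality.

\section{Proof of Theorem \ref{th:crit}}\label{sec:p2}

We move away from $K=N$ by adding fictitious snapshots. We may assume that $N$ is large and that $\varsigma_*\ge1$. In this section $\varsigma(c)$ refers to $G^*$. Put $r=\lceil\log^9N\rceil$, $N'=K+r\ge N$ and $x_0=\log(L\log N)$, so that $\log r\lesssim x_0$. Extend $X$ by independent columns to an $M\times N'$ Gaussian matrix $X'$.

Apply Theorem \ref{th:lin} to $X'$, $\Pi_i$ and $S_i$, and mark the resulting objects by primes. Here $m'\asymp r$ and $\lambda',\Lambda'\lesssim\log N$, so $d(\zeta',G')\lesssim(\log N)^{-1/2}$. The first terms of $\Gamma'$ and $\Gamma^*$ differ by a factor $1+O(r/N)$. Their second terms differ entrywise by at most $\log r$. Lemma \ref{le:mart} in Appendix \ref{app:lin}, applied to a Brownian motion, therefore gives
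\[
d_{\mathcal C}(G',G^*)\lesssim\big(r/N+\varsigma_*^{-2}\log r\big)^{1/2}\log L,
\]
which is within the asserted bound.

Next, $\|c(S)\|_F\le\sqrt N\varsigma(c)+\|c(\Pi)\|_F\lesssim\sqrt N\varsigma(c)$. Use (\ref{eq:log}) with $x=10\log N$, and Bernstein's inequality for each of the at most $2r$ new columns. With probability $1-O(1/N)$,
\[
\big|c\big(n\log(1+\xi)-\tr(S\Xi')\big)\big|\lesssim \varsigma(c)\,r\log N/\sqrt N\qquad(c\in\mathcal C).
\]
By (\ref{eq:pert}) and (\ref{eq:exact}), it remains to prove that, with probability $1-O(1/\log N)$,
\begin{equation}\label{eq:crit}
\max_i|F(Q_i)-F'(\Pi_i)|\lesssim x_0 .
\end{equation}

Fix $i$ and omit it from the notation. Write $B=V\Sigma V^H$, where $V^HV=I_K$ and $\Sigma=\diag(\gamma_k)$. Let $U_k$ consist of the first $k$ columns of $V^HX'$, and put $\mathcal L_k=\log\pdet(U_kU_k^H)$. By Gram--Schmidt orthogonalization \cite{Good}, $\mathcal L_k$ is a sum of logarithms of independent $\mathrm{Gamma}(j)$ variables, with $|K-k|<j\le\max(K,k)$. The digamma function satisfies $\psi(j)=\int_{j-1}^j\log y\,dy+O(j^{-2})$. Hence
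\[
\E\mathcal L_k=\int_{|K-k|}^{\max(K,k)}\log y\,dy+O(1).
\]
It follows that $F'(\Pi)=\mathcal L_{N'}-\E\mathcal L_{N'}+O(1)$ and, when $K\le N$, that
\begin{equation}\label{eq:center}
F(Q)=\mathcal L_N-\E\mathcal L_N+O(1).
\end{equation}

Now let $\nu=K-N>0$, and rescale so that $\gamma_k\in[1,\chi]$. Jacobi's identity for complementary minors gives
\[
\det(U_N^H\Sigma U_N)=e^{\mathcal L_N}\det\Sigma\,\det(\Theta^H\Sigma^{-1}\Theta),
\]
where $\Theta$ is an orthonormal basis of $\ker U_N^H$. This subspace is uniformly distributed. Thus the last determinant has the law of $\det(Y^H\Sigma^{-1}Y)/\det(Y^HY)$, with $Y$ a standard Gaussian $K\times\nu$ matrix. Put $\mu=\tr\Sigma^{-1}/K$. Entrywise Bernstein bounds show that the logarithm of this ratio is $\nu\log\mu+O(\nu^2\sqrt{\log N/N})$ with probability $1-O(N^{-3})$.

The equation $\sum_k\phi/(\gamma_k+\phi)=\nu$ gives $\phi=\frac{\nu}{K\mu}(1+O(\nu/K))$ and $\sum_k\log(1+\phi/\gamma_k)=\nu+o(1)$. Also, $N\log K=N\log N+\nu+o(1)$. Substituting these estimates yields
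\[
F(Q)=\mathcal L_N-(K\log K-\nu\log\nu-N)+o(1).
\]
So (\ref{eq:center}) holds in this case too, with probability $1-O(N^{-3})$.

Finally, let $k=\max(K,N)$. The variable $\mathcal L_k-\mathcal L_N$ is either zero or a sum of logarithms of independent $\mathrm{Gamma}(j)$ variables, with $j\le K-N\le r$. The variable $\mathcal L_k-\mathcal L_{N'}$ is a function of the polar factor of $U_{N'}$, and is therefore independent of $\mathcal L_{N'}$. Its cumulant generating function is that of $\mathcal L_k$ minus that of $\mathcal L_{N'}$.

For both variables, the second derivative of the cumulant generating function on $[-\frac12,\frac12]$ is thus at most $\sum_{j\le r}\psi'(j-\frac12)\lesssim\log r$. Each deviates from its mean by more than $y$ with probability at most $2e^{C\log r-y/2}$. Take $y$ to be a large multiple of $x_0$. A union bound over $i$ proves (\ref{eq:crit}).

\section{Conclusions}\label{sec:conc}

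For Gaussian snapshots, the approximation of the UML resolution probability proposed in \cite{MV} admits an explicit error bound that needs no nondegeneracy assumption and allows many competitors. With a modified covariance, it extends to $K=N$ for contrasts of large variance. We do not claim that the exponents are optimal. The case of $e^{cN}$ competitors, and the removal of $\chi$ when $K>N$, remain open.

\appendices

\section{Proof of Theorem \ref{th:lin}}\label{app:lin}

For $t\in[0,1]$, put
\[
h=\frac1{1-t+\kappa},\qquad \epsilon=\frac h{\sqrt N},\qquad g=\sqrt m\,\epsilon,\qquad \delta=\lambda\sqrt{\frac\Lambda m}.
\]
The asserted bound equals $\sqrt\delta\Lambda$, so we may assume that $\delta$ is below a small constant. We use repeatedly
\[
h\ge\tfrac12,\quad g^2=p\kappa h^2\le ph,\quad \int_0^1h\le\lambda,\quad\int_0^1g^2\le p,\quad\int_0^th^k\le h(t)^{k-1}\ \ (k\ge2).
\]
We call an event \emph{likely} if its complement has probability $O(1/m)$.

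\subsection{An exact stochastic representation}

Let $X_t$ be a matrix of independent standard complex Brownian motions with $X_1=X$. Partition matrices of size $M+N$ into blocks of sizes $M$ and $N$, and let $E_1,E_2$ be the two block projections. Put
\[
W_t=\begin{pmatrix}0&X_t\\X_t^H&0\end{pmatrix},\qquad \mathcal S(A)=E_1\tr A_{22}+E_2\tr A_{11}.
\]
Then $dW\,A\,dW=\mathcal S(A)\,dt$. For $Q=Q_i$, define
\[
T_0=N^{-1/2}\diag(Q,-I),\qquad D_t=I+T_0\big(W_t+t\mathcal S(T_0)\big),\qquad T_t=D_t^{-1}T_0 .
\]
We add the superscript $i$ when needed. The matrix $D_1$ is the one in (\ref{eq:F}).

Let $V$ be an orthonormal basis of the range of $Q$. Then $T_t$ vanishes on $\ker Q$. On $\operatorname{range}(Q)\oplus\mathbb C^N$ it equals $N^{-1/2}H_t^{-1}$, where
\begin{equation}\label{eq:H}
H_t=\begin{pmatrix}A&x\\x^H&-bI\end{pmatrix},\quad A=(V^HQV)^{-1}-tI,\quad b=1-\frac{t\tr Q}N,\quad x=\frac{V^HX_t}{\sqrt N}.
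\end{equation}
Since $A\succeq(1-t)I$ and $b\ge1-t$, we have $\det D_t>0$ for $t<1$. The same holds almost surely at $t=1$. Hence $T$ is Hermitian and continuous on $[0,1]$.

\begin{lemma}\label{le:op}
For a constant $C_0$ depending only on $\chi$, it is likely that $\|T^i_t\|\le C_0\epsilon(t)$ for all $i$ and $t$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:op}.\end{IEEEproof}

Put $u_\alpha=\tr[E_\alpha(T-T_0)]$. It\^o's formula gives
\begin{equation}\label{eq:dT}
dT=-T\,dW\,T+T(u_2E_1+u_1E_2)T\,dt .
\end{equation}
The drift of $\log\det D_t$ is $\tr[T\mathcal S(T_0)]-\frac12\tr[T\mathcal S(T)]=-u_1u_2-\tr Q$. Therefore $F(Q)=\int_0^1\tr(T\,dW)-\int_0^1u_1u_2\,dt$. Define
\[
\hat T=T_0-T_0WT_0,\qquad Z=(T-\hat T)_{12}=T_{12}-qX_t/\sqrt N .
\]
Since $\tr(S\Xi)=2N^{-1}\operatorname{Re}\int_0^1\tr(X_t^HS\,dX_t)$, we obtain
\begin{equation}\label{eq:rep}
\zeta_i=\mathcal M^i_1-\int_0^1u_1^iu_2^i\,dt,\qquad
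d\mathcal M^i=2\operatorname{Re}\tr\big[(a_iX_t/\sqrt N+Z^i)^HdX_t\big].
\end{equation}

\subsection{A norm for differences}

Define
\[
\rho_{ij}=\frac1{\sqrt p}\left(\frac{\|q_i-q_j\|_F}{\sqrt\kappa}+\frac{|w_{ii}-w_{jj}|}{\kappa}\right).
\]
Put $\rho(c)=1$ for $c(x)=\pm x_i$, and $\rho(c)=\min(\rho_{ij},1)$ for $c(x)=x_i-x_j$. For scalar or matrix families that depend on their indices only through the $Q_i$, set
\[
\nn{(f^i)}=\max_{c}\frac{\|c(f)\|_F}{\rho(c)},\qquad
\nn{(f^{ij})}=\max_{c,c'}\frac{\|(c\otimes c')f\|_F}{\rho(c)\rho(c')} .
\]
Contrasts with $\rho(c)=0$ annihilate such families and are omitted from the maxima. The product rule for differences gives $\nn{ff'}\lesssim\nn f\nn{f'}$, and we also have $\nn{(f^{ii})}\le2\nn{(f^{ij})}$. To estimate these norms up to a constant, it suffices to consider values and differences with $\rho_{ij}\le1$.

\begin{lemma}\label{le:geo}
We have $\nn q\lesssim\sqrt p$, $\nn w\lesssim p$ and $\nn{(1-t^2w)^{-1}}\lesssim h$. If $\rho_{ij}\le1$ and $f_t(y)=(1+y+2ty)/(1-t^2y)$, then
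\begin{equation}\label{eq:second}
|f_t(w_{ii})+f_t(w_{jj})-2f_t(w_{ij})|\lesssim\rho_{ij}^2g^2 .
\end{equation}
Moreover, every contrast satisfies
\begin{equation}\label{eq:lower}
\varsigma(c)\gtrsim\|c(a)\|_F+p\rho(c).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:geo}.\end{IEEEproof}

This lemma does not require $\delta$ to be small, and it implies the last assertion of Theorem \ref{th:lin}. It also shows that $\varsigma(c)=0$ forces $c(\zeta)=0$, so such contrasts can be discarded.

We use the following martingale bound. Suppose that $\int_0^t\|A_s\|_F^2ds\le\beta(t)^2$ up to a stopping time, where $A$ is adapted and $\beta$ is a deterministic multiple of $1$, $h$ or $h^2$. Then, up to that time and outside an event of probability $O(\lambda e^{-10\Lambda})$,
\begin{equation}\label{eq:exp}
\Big|\int_0^t\tr(A\,dW)\Big|\lesssim\sqrt\Lambda\,\beta(t).
\end{equation}
To see this, apply the exponential martingale inequality on each of $O(\lambda)$ intervals on which $h$ varies by a factor of at most two. We use (\ref{eq:exp}) for $O(L^4)$ martingales, so it is likely that all the resulting bounds hold together.

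\subsection{The overlap matrix}

Define the $2\times2$ matrices
\[
\Omega^{ij}_{\alpha\beta}=\tr(E_\alpha T^iE_\beta T^j),\qquad
\bar\Omega^{ij}=\frac1{1-t^2w_{ij}}\begin{pmatrix}w_{ij}&tw_{ij}\\tw_{ij}&1\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Products of these matrices are taken for fixed $(i,j)$. Direct calculation gives $\bar\Omega(0)=\Omega(0)$ and $\partial_t\bar\Omega=\bar\Omega J\bar\Omega$. Put $\Delta=\Omega-\bar\Omega$ and $u=(u_1,u_2)^T$. We claim that it is likely that, for all $t$,
\begin{equation}\label{eq:step1}
\nn u\lesssim\delta g,\qquad\nn\Delta\lesssim\delta g^2 .
\end{equation}

Stop at the first time that $\max_i\|T^i\|>C_0\epsilon$ or $\nn\Delta>g^2$. The entries of $\Omega^{ij}$ sum to $\tr(T^iT^j)$, and those of $\bar\Omega^{ij}$ sum to $f_t(w_{ij})$. Before stopping, (\ref{eq:second}) therefore gives $\|T^i-T^j\|_F\lesssim\rho_{ij}g$ whenever $\rho_{ij}\le1$. We also have $\|T^i\|_F^2\lesssim h$ and $\|T^i_{12}\|_F^2\lesssim ph$. Consequently, for any matrix $A$,
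\begin{equation}\label{eq:apriori}
\nn T\lesssim\sqrt h,\quad\nn{T_{12}}\lesssim\sqrt{ph},\quad
\nn{TE_\alpha T}\lesssim\epsilon\sqrt h,\quad\nn{TAT}\lesssim\epsilon g\|A\|_F .
\end{equation}
The last estimate also holds for $T_0$, because $\|q_i-q_j\|_F\le2\rho_{ij}g$.

The propagator of $\bar\Omega J$ is $\Phi(t,s)=I+(t-s)\bar\Omega(t)J$. By Lemma \ref{le:geo},
\[
\nn{\Phi(t,s)}\lesssim1+(t-s)h(t)=g(t)/g(s).
\]
By (\ref{eq:dT}), $u^i=\mu^i+\int_0^t\Omega^{ii}Ju^i\,ds$, where $\mu^i$ is a martingale. Equations (\ref{eq:exp}) and (\ref{eq:apriori}) give $\nn\mu\lesssim\sqrt\Lambda\epsilon$. Variation of constants, with $j=i$, yields
\[
u(t)=\mu(t)+\int_0^t\Phi(t,s)[\bar\Omega J\mu+\Delta Ju](s)\,ds .
\]
Hence $\nn u/g\lesssim\delta+\int_0^tg^2(\nn u/g)\,ds$. Gronwall's inequality proves the first bound in (\ref{eq:step1}) up to the stopping time.

Now let $(A^j)$ be a continuous adapted family with $\nn A\le v\sqrt h$ up to a possibly earlier stopping time, where $v$ is deterministic. Up to that time, it is likely that
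\begin{equation}\label{eq:key}
\Big[\!\!\Big[\int_0^t\tr(A^j\,dT^i)\Big]\!\!\Big]+\Big[\!\!\Big[\int_0^t\tr(A^j\,d\hat T^i)\Big]\!\!\Big]\lesssim v\sqrt{\Lambda/m}\;g^2 .
\end{equation}
Indeed, by (\ref{eq:apriori}) the martingale integrands have norm $O(v\epsilon g\sqrt h)$, and $\int_0^t\epsilon^2g^2h\lesssim g^4/m$. The drift from (\ref{eq:dT}) has norm $O(v\delta g\epsilon h)$, so its integral is $O(v\delta g^2/\sqrt m)$.

The covariation term in $d\Omega^{ij}_{\alpha\beta}$ is
\[
\tr[E_\alpha T^i\mathcal S(T^iE_\beta T^j)T^j]\,dt=(\Omega J\Omega)_{\alpha\beta}\,dt .
\]
Thus $\Omega=\Omega(0)+\int_0^t\Omega J\Omega\,ds+\mu'$, where $\nn{\mu'}\lesssim\sqrt{\Lambda/m}\,g^2$ by (\ref{eq:key}). Variation of constants gives
\[
\Delta(t)=\mu'(t)+\int_0^t\Phi(t,s)[\bar\Omega J\mu'+\mu'J\bar\Omega+\Delta J\Delta](s)\,\Phi(t,s)^T\,ds .
\]
Since $\nn\Delta\le g^2$ before stopping, we obtain $\nn\Delta/g^2\lesssim\delta+\int_0^tg^2(\nn\Delta/g^2)\,ds$. Gronwall's inequality gives $\nn\Delta\lesssim\delta g^2$. For small $\delta$, continuity and Lemma \ref{le:op} show that it is likely that no stopping occurs. This proves (\ref{eq:step1}). We retain this stopping time below.

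\subsection{The linear and mixed terms}

Let $\mathcal A$ consist of the nonzero matrices $c(a)$ and $c(q)$, each normalized to unit Frobenius norm. It is likely that, for all $A,A'\in\mathcal A$ and all $t$,
\begin{equation}\label{eq:linear}
\big|N^{-1}\tr(X_t^HAA'X_t)-t\tr(AA')\big|\lesssim\sqrt{\Lambda/N}\le\delta .
\end{equation}
Indeed, the expression inside the modulus is a martingale. Its integrand has norm $O(N^{-1/2})$ until some $\|AX_t\|_F^2$ reaches $2N$. Then (\ref{eq:exp}) gives the bound up to that time, and the case $A=A'$ shows that this time is not reached. We retain this stopping time too. Together with (\ref{eq:apriori}), it gives $\nn Z\lesssim\sqrt{ph}$.

We next show that it is likely that, for all $A\in\mathcal A$ and all $t$,
\begin{equation}\label{eq:mixed}
\nn{N^{-1/2}\tr(X_t^HAZ)}\lesssim\delta(g^2+p).
\end{equation}
It\^o's product rule produces three terms. The term containing $dZ$ is $O(\delta g^2)$ by (\ref{eq:key}). The term containing $dX_t^H$ is $O(\sqrt{\Lambda\lambda p/N})=O(\delta p)$ by (\ref{eq:exp}). For the third, the martingale part of $dZ$ is
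\begin{equation}\label{eq:dZ}
-T_{11}\,dX_t\,T_{22}-T_{12}\,dX_t^H\,T_{12}-q\,dX_t/\sqrt N .
\end{equation}
The covariation therefore has density
\[
\tr[A(T_{11}-q)]\,(1-u_2/\sqrt N)-\tr(Aq)\,u_2/\sqrt N .
\]
Here $\nn{\tr[A(T_{11}-q)]}\lesssim\delta g^2$ by (\ref{eq:key}), $\nn{u_2}\lesssim\delta g$, and $g/\sqrt N\le p/\sqrt m\le1$. Since $\int_0^1g\le\sqrt p$, the integral of this density has norm $O(\delta p)$. This proves (\ref{eq:mixed}).

\subsection{The nonlinear term}

Put $y^{ij}=\tr(Z^iZ^{jH})$ and $\bar y=\bar\Omega_{12}-tw=t^3w^2/(1-t^2w)$. We claim that it is likely that, for all $t$,
\begin{equation}\label{eq:nonlin}
\nn{y-\bar y}\lesssim\delta p\,(g^2+p).
\end{equation}
For $p\ge1/2$, insert $T_{12}=Z+qX_t/\sqrt N$ into $\Omega_{12}$, and use (\ref{eq:step1}), (\ref{eq:linear}) and (\ref{eq:mixed}).

Let $p<1/2$, so that $h\asymp1$ and $g^2\asymp p$. Define
\[
l_\alpha^{ij}=\tr[(T^i-T_0^i)_{\alpha\alpha}(T_0^j)_{\alpha\alpha}],\qquad
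\tilde l_\alpha^{ij}=l_\alpha^{ji},\qquad
z_\alpha^{ij}=\tr[(T^i-T_0^i)_{\alpha\alpha}(T^j-T_0^j)_{\alpha\alpha}].
\]
Then $\Omega_{11}=w+l_1+\tilde l_1+z_1$ and $\Omega_{22}=1+l_2+\tilde l_2+z_2$. Put $\bar z_1=\bar\Omega_{11}-w$ and $\bar z_2=\bar\Omega_{22}-1$. Lemma \ref{le:geo} gives $\nn{\bar z_1}+\nn{\bar y}\lesssim p^2$ and $\nn{\bar z_2}\lesssim p$. By (\ref{eq:key}) and (\ref{eq:step1}),
\[
\nn{l_\alpha}+\nn{z_2-\bar z_2}\lesssim\delta p .
\]

Stop also when $\nn{z_1-\bar z_1}$ or $\nn{y-\bar y}$ exceeds $p^2$. Until then, $\nn{T_{11}-q}+\nn Z\lesssim p$, because $z_1$ and $y$ are the Gram matrices of these two families. It\^o's formula and (\ref{eq:key}), with $v\asymp p$, give
\[
z_1=\int_0^t\Omega_{11}(\Omega_{12}+\Omega_{21})\,ds+O(\delta p^2)=\bar z_1+O(\delta p^2),
\]
where errors are measured in $\nn\cdot$. The second equality holds because each entry of $\Omega$ in the integrand has norm $O(p)$ and error $O(\delta p)$.

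In the same way, $y$ equals its covariation term up to $O(\delta p^2)$. By (\ref{eq:dZ}), the density of that term is
\begin{align*}
&\Omega_{12}^2+\Omega_{11}\Omega_{22}-(w+l_1)(1+l_2)-(w+\tilde l_1)(1+\tilde l_2)+w\\
&\qquad=\Omega_{12}^2+z_1\Omega_{22}+(w+l_1+\tilde l_1)z_2+l_1\tilde l_2+\tilde l_1l_2\\
&\qquad=\bar\Omega_{12}^2+\bar z_1\bar\Omega_{22}+w\bar z_2+O(\delta p^2)=\partial_t\bar y+O(\delta p^2).
\end{align*}
For small $\delta$, the additional stopping therefore does not occur, and (\ref{eq:nonlin}) follows.

\subsection{Gaussian approximation}

The next lemma is a martingale form of the smoothing and recursion argument used in high-dimensional CLTs; see \cite{CCKK}. We prove it for completeness.

\begin{lemma}\label{le:mart}
Let $\mathcal M$ be a continuous local martingale in $\mathbb R^k$, $k\ge2$, with $\mathcal M_0=0$ and continuous covariation density $A_t$. Let $\bar A_t\succeq0$ and $e(t)\ge0$ be deterministic and continuous, and suppose that $G'\sim\mathcal N(0,\int_0^1\bar A_t\,dt)$ has unit variances. If, outside an event of probability $\alpha$, all entries of $A_t-\bar A_t$ are bounded in modulus by $e(t)$ for all $t$, then
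\[
\sup_y|\PP[\mathcal M_1\le y]-\PP[G'\le y]|\lesssim\alpha+\Big(\int_0^1e\Big)^{1/2}\log k .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:mart}.\end{IEEEproof}

The matrix with entries $2t\tr(a_ia_j)+2\bar y^{ij}$ is positive semidefinite by the Schur product theorem, and its integral over $[0,1]$ is $\Gamma$. Compare it with the covariation density of the martingale in (\ref{eq:rep}). Apply contrasts $c,c'$ and divide by $\varsigma(c)\varsigma(c')$. By (\ref{eq:lower}), (\ref{eq:linear}), (\ref{eq:mixed}) and (\ref{eq:nonlin}), it is likely that all the differences are $O(\delta(1+g^2/p))$. This bound has integral $O(\delta)$.

Lemma \ref{le:mart}, applied to the vector $(c(\mathcal M)/\varsigma(c))_c$, gives $d(\mathcal M_1,G)\lesssim1/m+\sqrt\delta\log L$. By (\ref{eq:step1}) and (\ref{eq:lower}), it is also likely that
\[
\Big|c\Big(\int_0^1u_1u_2\,dt\Big)\Big|\lesssim\delta^2p\rho(c)\lesssim\delta^2\varsigma(c)
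\]
for all $c$. Now (\ref{eq:pert}) gives $d(\zeta,G)\lesssim\sqrt\delta\Lambda$, which proves Theorem \ref{th:lin}.

\section{Proof of Lemma \ref{le:op}}\label{app:op}

We must show that $\|H_t^{-1}\|\lesssim h$ in (\ref{eq:H}). For $v=(v_1,v_2)$, we have $\operatorname{Re}\langle(v_1,-v_2),H_tv\rangle\ge(1-t)\|v\|^2$. This settles the case $1-t\ge\kappa/2$.

For the remaining times, put $\bar n=\max(K,N)$ and $\nu=|K-N|=\kappa\bar n\ge m$. The squared singular values of a standard complex Gaussian $K\times N$ matrix have the Laguerre one-point density
\[
y^\nu e^{-y}\sum_{j<\bar n-\nu}\frac{j!}{(j+\nu)!}L_j^{\nu}(y)^2\le\frac{y^\nu}{\nu!}\binom{\bar n}{\nu+1}.
\]
Here we used the classical bound $|L_j^\nu(y)|\le\binom{j+\nu}je^{y/2}$. The smallest of them is therefore below $y$ with probability at most $(e^2\bar ny/(\nu+1)^2)^{\nu+1}$. For $y=e^{-3}\kappa^2\bar n$, this is at most $e^{-\nu}$.

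Apply this estimate on a grid in $[1/2,1]$ of mesh $c_0\kappa^2$. By L\'evy's maximal inequality and the usual Gaussian norm bound, the oscillation of $V^HX_t$ on a grid interval is $O(\kappa\sqrt{c_0\bar n})$ in spectral norm, outside probability $O(e^{-\bar n})$. Choose $c_0$ small. Outside probability $O(L\kappa^{-2}e^{-m})=O(1/m)$, we obtain
\[
s_{\min}(x)^2\gtrsim\kappa^2\bar n/N\qquad\text{for all $i$ and all $t\in[1/2,1]$}.
\]

Let $0<1-t\le\kappa/2$ and $Y=H_t^{-1}$. Its blocks are
\[
Y_{11}=(A+xx^H/b)^{-1},\quad Y_{22}=-(bI+x^HA^{-1}x)^{-1},\quad Y_{12}=Y_{11}x/b=-A^{-1}xY_{22}.
\]
In particular, $\|Y_{12}\|^2\le\min(\|Y_{11}\|/b,\ \|A^{-1}\|\|Y_{22}\|)$.

If $K<N$, then $b\in[\kappa,2\kappa]$ and the eigenvalues of $xx^H$ are $\gtrsim\kappa^2$. All blocks of $Y$ are then $O(1/\kappa)$.

If $K>N$, the positive eigenvalues of $Q$ have mean $p$. Hence $\kappa/p$ lies between the smallest and the largest of the numbers $\phi/\gamma_k$, whose ratios are at most $\chi$. It follows that the eigenvalues of $A$ are $\asymp\kappa/p$, and those of $x^HA^{-1}x$ are $\gtrsim\kappa$. Again all blocks are $O(1/\kappa)$.

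Since $h\asymp1/\kappa$ at these times, the bound follows. It extends to $t=1$ by continuity.

\section{Proof of Lemma \ref{le:geo}}\label{app:geo}

We first note that
\[
p\le w_{ii}\le\chi p,\qquad\kappa/\chi\le1-w_{ii}\le\kappa .
\]
For $K<N$ this is immediate, since $w_{ii}=p$. For $K>N$, the positive eigenvalues $x_k$ of $Q_i$ have sum $N$ and mean $p$. Ratios among the $x_k$, and among the $1-x_k$, are at most $\chi$. Thus $x_k\le\chi p$ and $1-x_k\ge\kappa/\chi$. The bounds follow from the Cauchy--Schwarz inequality and the identities $Nw_{ii}=\sum x_k^2$ and $N(1-w_{ii})=\sum x_k(1-x_k)$. They give $\nn q\lesssim\sqrt p$ and $\nn w\lesssim p$.

For $q,q'$ in the convex hull of the $q_i$, put $f=1-t^2\tr(qq')$. Then $f\gtrsim1/h$, and
\[
2f=(1-\|q\|_F^2)+(1-\|t^2q'\|_F^2)+\|q-t^2q'\|_F^2\gtrsim\kappa+\|q-t^2q'\|_F^2 .
\]
Suppose that $\rho=\rho_{ij}\le1$. Put $v=q_i-q_j$, and let $q$ lie on the segment from $q_j$ to $q_i$. Then
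\begin{equation}\label{eq:seg}
\|v\|_F\le\rho\sqrt{p\kappa},\qquad|\tr(qv)|\le\tfrac12\big(|w_{ii}-w_{jj}|+\|v\|_F^2\big)\le\rho\sqrt p\,\kappa .
\end{equation}
The derivative of $f$ in $q$ along $v$ therefore satisfies
\[
|\partial_vf|\le|\tr(qv)|+\|v\|_F\|q-t^2q'\|_F\lesssim\rho f .
\]
The same holds for a second such segment in the variable $q'$, and $|\partial_v\partial_{v'}f|\le\|v\|_F\|v'\|_F\lesssim\rho\rho'f$. Integrating the derivatives of $1/f$ along the segments proves $\nn{(1-t^2w)^{-1}}\lesssim h$.

The expression in (\ref{eq:second}) is the integral of
\[
f_t'\,\|v\|_F^2+f_t''\,\tr(qv)\tr(q'v)
\]
over two copies of the segment, with the derivatives evaluated at $\tr(qq')$. Since $|f_t'|\lesssim h^2$, $|f_t''|\lesssim h^3$ and $\kappa h\le1$, the bound follows from (\ref{eq:seg}).

Finally, $\varsigma(c)^2=\|c(a)\|_F^2+(c\otimes c)\Psi(w)$. For a single value, $\Psi(w_{ii})\ge p^2/2$. For a difference, with $\rho_{ij}$ now arbitrary, put $\bar w=(w_{ii}+w_{jj})/2$. Since $\Psi''\ge\kappa^{-2}$ between $w_{ii}$ and $w_{jj}$,
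\[
(c\otimes c)\Psi(w)\ge\frac{(w_{ii}-w_{jj})^2}{4\kappa^2}+2\int_{w_{ij}}^{\bar w}\frac{y\,dy}{1-y}.
\]
We have $\bar w-w_{ij}=\|v\|_F^2/2$ and $w_{ij}\ge0$. On the subinterval of length $\min(\|v\|_F^2/4,\kappa)$ ending at $\bar w$, the integrand is therefore at least $p/(4\kappa)$. Hence
\[
(c\otimes c)\Psi(w)\gtrsim p\min(1,p\rho_{ij}^2)\ge p^2\rho(c)^2,
\]
which proves (\ref{eq:lower}).

\section{Proof of Lemma \ref{le:mart}}\label{app:mart}

Stop $\mathcal M$ at the first violation of the entrywise bound, and continue it with independent Gaussian increments of covariance $\bar A_t\,dt$. This changes probabilities by at most $\alpha$, so we may assume that the bound always holds. Let $G_t\sim\mathcal N(0,\int_t^1\bar A_s\,ds)$ be independent of $\mathcal M$. Put $e_0=\int_0^1e$ and
\[
\varrho=\sup_{t,y}|\PP[\mathcal M_t+G_t\le y]-\PP[G'\le y]| .
\]

For $\beta>0$, the function
\[
\frac{\beta}{\log k}\log\sum_j\exp\Big(\frac{(x_j-y_j)\log k}\beta\Big)
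\]
lies between $\max_j(x_j-y_j)$ and $\max_j(x_j-y_j)+\beta$. Compose it with a smooth cutoff that decreases from one to zero on $[\beta,2\beta]$. This gives a function $f$ with
\[
1_{\{x\le y\}}\le f(x)\le1_{\{x\le y+2\beta\}},\qquad
\sum_{i,j}|\partial_{ij}f(x)|\lesssim\frac{\log k}{\beta^2}\,1_{\{0<\max_j(x_j-y_j)\le2\beta\}} .
\]
It\^o's formula for $(s,x)\mapsto\E f(x+G_s)$ gives
\[
\E f(\mathcal M_t+G_t)-\E f(G')=\frac12\int_0^t\E\sum_{i,j}\partial_{ij}f(\mathcal M_s+G_s)(A_s-\bar A_s)_{ij}\,ds .
\]
By Nazarov's inequality, $\mathcal M_s+G_s$ lies in the set where $\partial_{ij}f$ may be nonzero with probability $O(\beta\sqrt{\log k}+\varrho)$. Using $f$ for both $y$ and $y-2\beta$, we obtain
\[
\varrho\le C\beta\sqrt{\log k}+Ce_0\frac{\log k}{\beta^2}\big(\beta\sqrt{\log k}+\varrho\big).
\]
Take $\beta^2=2Ce_0\log k$, or let $\beta\to0$ if $e_0=0$. This gives $\varrho\lesssim\sqrt{e_0}\log k$.

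\section{Proof of Proposition \ref{pr:fail}}\label{app:fail}

(a) Put $b(\theta)=|\mathbf A(\theta)^H\mathbf A(0)|^2$ and $z=\beta\sqrt N=\log^{1/3}N$. Up to a constant, $M\bar\eta(\theta)=f(\beta b(\theta))$, where
\[
f(x)=(M-1)\log(M-1+\beta-x)+\log(1+x).
\]
This function is strictly concave, with $f'(0)=\beta/(M-1+\beta)>0$ and $f''=-1+o(1)$ on $[0,\beta]$. Hence every zero of $b$ is a local minimum of $\bar\eta$, and every interior local minimum is a critical point of $b$.

Since $b$ is a trigonometric polynomial of degree $M-1$, its critical points are its $M-1$ zeros and one maximum in each lobe. There are thus at most $2M$ competitors. The $k$th sidelobes contain $O(1)$ of them, and there $b\le1/(4k^2)$. For large $N$, it follows that $M(\bar\eta_i-\bar\eta_1)\ge\beta^2/3$ for every $i\ge2$.

Replacing each $Q_i+S_i$ by $Q_i+S_i-R$ in the definition of $a_i$ does not change the law of the differences of $G$. With $b_i=b(\theta_i)$, we have $\sigma_i^2=1+O(\beta/M)$ and
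\[
Q_i+S_i-R=R^{1/2}\Big[\Big(\frac1{1+\beta b_i}-1\Big)P_i+\Big(\frac1{\sigma_i^2}-1\Big)(I-P_i)\Big]R^{1/2}.
\]
This matrix has Frobenius norm $O(\beta b_i+\beta/\sqrt M)$. Also, $w_{ii}=1/N$. The modified variables $G_i'$ therefore have variance $O(N^{-2}(1+z^2b_i^2))$. For some $c_0>0$,
\[
1-P_G\le\sum_i\PP\big[|G_i'|\ge\beta^2/6\big]\lesssim Me^{-c_0z^4}+\sum_{k\ge1}e^{-c_0z^2k^4}\to0 .
\]

For the actual cost, put $\hat r(\theta)=\mathbf A(\theta)^H\hat R\mathbf A(\theta)$. Up to a constant, $M\hat\eta=(M-1)\log(\tr\hat R-\hat r)+\log\hat r$. This is decreasing in $\hat r$ for $\hat r>\tr\hat R/M$. We have
\[
\sqrt N(\tr\hat R/M-1)=o_P(1),\qquad\sqrt N(\hat r(0)-1)=z+O_P(1).
\]
For large $M$, the domain contains at least $M/2$ zeros of $b$. At these points the $\hat r$ are independent $\mathrm{Gamma}(N)/N$ variables. By the Berry--Esseen theorem, each exceeds $1+\frac12\sqrt{\log N/N}$ with probability at least $N^{-1/4}$. With probability tending to one, some zero therefore satisfies $\hat r>\hat r(0)>\tr\hat R/M$. Its cost is smaller than the cost at the true point, so $P_{res}\to0$.

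(b) Here $\bar\eta_1=\bar\eta_2$ and $\|S_1-S_2\|_F=\sqrt2$. The second terms in (\ref{eq:exact}) therefore differ by $O_P(N^{-1/2})$. The first terms involve two square Gaussian determinants that share $N-1$ rows. Projecting the two remaining rows onto the unit normal of the shared rows gives $F(Q_1)-F(Q_2)=\log(e_1/e_2)$, where $e_1,e_2$ are independent standard exponential variables. This variable has the standard logistic distribution.

\end{document}
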